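# Sample Complexity of Multi-Objective Reinforcement Learning with Revisable Preferences: Each Revision Costs a Logarithm, and Two Objectives Become as Hard as All Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-objective reinforcement learning, one dataset can serve every fixed linear preference over $m$ known rewards at about $\log m$ times the cost of a single reward. We ask what it costs to serve preferences that change, or are gradually disclosed, during deployment. We consider discounted Markov decision processes with $S$ states, $A$ actions, effective horizon $H$, and a generative model. A query is an exogenous Markov chain of preferences with at most $k$ revisions, and one dataset must yield an $\varepsilon$-optimal policy for every query. For $2\le m\le e^{\sqrt S}$, and for $H$ and $H/\varepsilon$ at least polylogarithmic in $S$, we prove that the minimax sample complexity is
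$$
\widetilde\Theta\Big(\frac{SAH^3}{\varepsilon^2}\min\{S,\ (\log S)^{\Theta(k)}\log(em)\}\Big).
$$
At moderate accuracy, each revision costs a factor $(\log S)^{1\pm o(1)}$. After about $\log S/\log\log S$ revisions, two objectives require $\widetilde\Theta(S^2AH^3/\varepsilon^2)$ samples, as many as all bounded rewards. This holds even if the user's preference never changes and is only revealed in steps. The lower bound embeds the sum-check protocol in the environment: the policy is the prover, the dynamics are the verifier, and a martingale of weights supplies the random challenges. The upper bound combines variance-sensitive chaining with a multiscale sparsification of continuation values.

## 1. Introduction

Multi-objective reinforcement learning (MORL) describes a task by rewards $r_1,\dots,r_m$ and leaves their relative importance to the user. Under linear scalarization, a preference $w$ in the simplex $\Delta_m$ selects the reward $r_w=\sum_iw_ir_i$. The statistical appeal of this model is that a few objectives should be much cheaper to prepare for than an arbitrary reward.

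Existing theory confirms this for preferences that stay fixed along a trajectory. With a generative model, one reward costs $\widetilde\Theta(SAH^3/\varepsilon^2)$ samples [5, 6, 7]. Wang [1] proved that all preferences together cost an extra factor $\min\{S,\log(em)\}$, while all bounded rewards cost an extra factor $S$.

Preferences often move during deployment. The weight on energy follows a market price, and an assistant learns its user's priorities while it works. Dynamic weights are one of the standard motivations for MORL [2, 3, 4]. A good policy must then anticipate revisions, so the guarantees for fixed preferences do not apply. This leads to our question.

> *Do a few objectives remain cheaper than arbitrary rewards when the preference can be revised, and what does each revision cost?*

The law of the revisions is given exactly in the query, and the agent cannot influence it. The only unknown is the same transition kernel as before. Our contributions are as follows.

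**The price of a revision.** Up to logarithmic factors whose exponents do not depend on $k$, allowing $k$ revisions multiplies the sample complexity by $(\log S)^{\Theta(k)}$, until it reaches the all-rewards rate (Theorem 3.1). The result of [1] is the case $k=0$. At moderate accuracy, $a\log S/\log\log S$ revisions give the state dependence $S^{1+\min\{a,1\}+o(1)}$. Every exponent between the single-reward and all-rewards rates therefore occurs with two objectives.

**Two objectives can be as hard as all rewards.** We construct one environment in which the law of a single weight controls $S/\operatorname{polylog}S$ optimal values independently (Proposition 6.1). A run of this weight carries only $O(\log S)$ bits, so it cannot transmit those values. Instead, the policy proves them to the environment interactively. The resulting lower bound holds for a fixed preference that is disclosed gradually. Up to a factor $S^{o(1)}$, it also holds when the expected number of revisions per horizon is an arbitrarily small constant (Theorem 3.3).

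**An upper bound for chains of any size.** A revision may lead to any number of successors, so even the queries with one revision have unboundedly many parameters. We cover their continuation values instead. Averaging over successors multiplies the entropy by a polylogarithmic factor, and planning does not increase it. This preserves the $H^3\varepsilon^{-2}$ dependence for every $k$ (Theorem 4.1).

### 1.1 Related work

**Fixed preferences and reward-free learning.** Zhou et al. [8] obtain a generative-model bound linear in $m$. In episodic problems, Wu et al. [9] obtain a factor $\min\{m,S\}$ when the preference is constant within each episode, and Chen and Zhang [10] obtain $\log m$ for a list of rewards. Jin et al. [11] show that serving all rewards requires quadratic dependence on $S$. The closest work is [1], where quadratic dependence requires $\log m$ to be nearly linear in $S$. Our Lemmas 4.2 and 4.3 and Theorem 5.1 adapt its variance comparison, together with the absorbing-state method of [6]. The rare exits and packing argument in Section 6.3 follow [1, 11].

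| Work | Queries served | Samples $\times\,\varepsilon^2$ |
|---|---|---|
| [5, 6, 7] | One reward | $SAH^3$ |
| [1] | All fixed preferences | $SAH^3\min\{S,\log(em)\}$ |
| [1] | All bounded rewards | $S^2AH^3$ |
| This work | At most $k$ revisions | $SAH^3\min\{S,(\log S)^{\Theta(k)}\log(em)\}$ |
| This work | Two objectives, weight disclosed gradually | $S^2AH^3$ |

*Table 1. Minimax rates with a generative model, up to logarithmic factors.*

**Dynamic weights.** Natarajan and Tadepalli [3] and Abels et al. [4] design algorithms that adapt to the current weight. We know of no earlier minimax analysis for policies that anticipate its changes. In multistage stochastic programming [20], the cost of additional stages comes from sampling the exogenous process. Here that process is known.

**Interactive proofs.** Our verifier runs a polynomial-evaluation form of the sum-check protocol of Lund et al. [12]. Related protocols retrieve one entry of a table in Arthur–Merlin communication [13]. Games against a random opponent and interactive proofs have been used to show computational hardness of stochastic optimization [14, 15]. The quadratic scoring rule is due to Brier [17], and Azar and Micali [16] use such rules to reward a prover. We use these ideas to obtain an unconditional sample-complexity bound.

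**Entropy of convex hulls.** Lemma 4.4 is a supremum-norm version of the multiscale Maurey argument; see [18]. Its allocation of samples across scales is that of multilevel Monte Carlo [19].

## 2. Problem formulation

### 2.1 Model and preference chains

The state and action sets $\mathcal S,\mathcal A$ have sizes $S,A$. The kernel $P$ is unknown. The discount $\gamma$ and the rewards $r_1,\dots,r_m\in[0,1]^{SA}$ are known. Put $H=(1-\gamma)^{-1}$ and $\mathcal R=\{r_w:w\in\Delta_m\}$.

A *preference chain* $\mathsf M=(\mathcal U,Q,w)$ consists of a finite set of nodes, a stochastic matrix $Q$ on it, and labels $w(u)\in\Delta_m$. At time $t$ the agent observes $(s_t,u_t)$ and chooses $a_t$. Then $s_{t+1}\sim P(\cdot\mid s_t,a_t)$ and $u_{t+1}\sim Q(u_t,\cdot)$ are drawn independently. For a randomized history-dependent policy $\pi$, define
$$
V^\pi_{\mathsf M}(s,u)=\mathbb E^\pi_{s,u}\sum_{t\ge0}\gamma^tr_{w(u_t)}(s_t,a_t),\qquad V^*_{\mathsf M}=\sup_\pi V^\pi_{\mathsf M}.
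$$

A *revision* is a step with $u_{t+1}\ne u_t$. The *height* of a node is the supremum of the number of revisions on a positive-probability path from it. For $k\in\{0,1,\dots,\infty\}$, let $\mathfrak M_k$ be the class of chains whose nodes all have height at most $k$. Thus $\mathfrak M_0$ describes fixed preferences.

### 2.2 What can a revision represent?

**Change versus disclosure.** A chain is a *disclosure tree* if its revisions descend the edges of a rooted tree until they reach a leaf, and $w(u_t)$ is a martingale. Let $w_\infty$ be the label of the final leaf. Then $w(u_t)$ is the conditional mean of $w_\infty$ given the history, so
$$
V^\pi_{\mathsf M}(s,u)=\mathbb E^\pi_{s,u}\sum_{t\ge0}\gamma^tr_{w_\infty}(s_t,a_t).\tag{1}
$$
The user has one fixed preference, and each revision is a piece of information about it. Our lower bounds use only disclosure trees started at the root.

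**Reaction versus anticipation.** Following the optimal policy for the current weight is not enough. Suppose the agent can wait at zero reward or move to one of two absorbing states, with reward vectors $(1,0)$ and $(0,1)$. Waiting is suboptimal for every fixed preference. If the preference will be revealed at the next step as $(1,0)$ or $(0,1)$ with equal probabilities, moving now earns $\gamma H/2$, whereas waiting earns $\gamma^2H$.

### 2.3 Simulator access and the guarantee

The learner adaptively selects pairs $(s,a)$ and receives independent draws from $P(\cdot\mid s,a)$. It then outputs a rule $\mathsf M\mapsto\widehat\pi_{\mathsf M}$. The rule is *$\varepsilon$-accurate* on a class of chains if
$$
V^*_{\mathsf M}(s,u)-V_{\mathsf M}^{\widehat\pi_{\mathsf M}}(s,u)\le\varepsilon
$$
for every chain in the class and every $(s,u)$. Let $N_k^*$ be the least sample budget that yields an $\varepsilon$-accurate rule on $\mathfrak M_k$ with probability at least $3/4$, for every kernel and every choice of rewards. As in [1], computation is not counted.

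### 2.4 Notation and standard facts

Norms are supremum norms, and vector inequalities are coordinatewise. For a kernel $K$, let $\sigma_K(f)=\sqrt{K(f^2)-(Kf)^2}$. The letters $c,C$ denote positive universal constants that may change between occurrences. Throughout, $S$ exceeds a universal constant, and $L=\log(eSAH^2/\varepsilon)$.

Besides Hoeffding's inequality, we use three known results.

**Bernstein bounds** ([21]; see also [1]). Let $\widehat P$ use $n\ge3$ samples at a given row, and let $f$ be independent of those samples. With probability at least $1-6e^{-x}$, that row satisfies
$$
|(\widehat P-P)f|\le2\sqrt{x/n}\,\min\{\sigma_P(f),\sigma_{\widehat P}(f)\}+8\|f\|x/n.\tag{2}
$$

**Fano's inequality with the adaptive chain rule** [11, 22]. Suppose every row of every kernel in a finite family $\mathcal P$ has relative entropy at most $I$ with respect to the corresponding row of one reference kernel. If $N$ adaptive queries identify the member of $\mathcal P$ with probability at least $3/4$, then
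$$
NI\ge\tfrac34\log|\mathcal P|-\log2.\tag{3}
$$

**Fixed preferences** [1, Theorem 3.1]. For $A\ge2$, $H\ge2$, and $\varepsilon\le H/4096$,
$$
N_0^*\ge c\,\frac{SAH^3}{\varepsilon^2}\cdot\frac{\min\{S,\log(em)\}}{1+\log\log(e^eA)}.\tag{4}
$$

## 3. Main result: the sample complexity of revisions

**Theorem 3.1 (Joint characterization).** *There are universal $c,C>0$ with the following property. Let $A\ge2$, $2\le m\le e^{\sqrt S}$, and $\min\{H,H/\varepsilon\}\ge(\log S)^{18}$. Put*
$$
B_-=\frac{c\log S}{(\log\log S)^3},\qquad B_+=C\log S\cdot\min\{\log(H/\varepsilon),\log S\}^2.
$$
*Then, for every $k\in\{0,1,\dots,\infty\}$,*
$$
L^{-C}\min\{S,B_-^k\log(em)\}\ \le\ \frac{N_k^*}{SAH^3/\varepsilon^2}\ \le\ L^C\min\{S,B_+^k\log(em)\}.
$$
*The lower bound holds even if only disclosure trees must be served.*

Both bases lie between $(\log S)^{1-o(1)}$ and $C\log^3S$. Substitution gives two consequences.

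**Corollary 3.2.** *Assume the conditions of Theorem 3.1.*

1. *If $k\ge2\log S/\log\log S$, then $N_k^*=\widetilde\Theta(S^2AH^3/\varepsilon^2)$, already for $m=2$.*
2. *Let $S\to\infty$, with $A,H,m$ at most polynomial in $S$ and $\log(H/\varepsilon)=(\log S)^{o(1)}$. If $k=(a+o(1))\log S/\log\log S$ for a constant $a\ge0$, then*
$$
N_k^*=S^{1+\min\{a,1\}+o(1)}\,\frac{AH^3}{\varepsilon^2}.
$$

**Theorem 3.3 (Slow revisions and storage).** *Assume the conditions of Theorem 3.1 with $m=2$.*

1. *Let $0<\nu\le1$ and $\chi=S^{C\log(4/\nu)/\log\log S}$, and suppose $\min\{H,H/\varepsilon\}\ge\chi$. Serving all disclosure trees whose revision probability is at most $\nu/H$ per step requires $S^2AH^3/(\varepsilon^2\chi L^C)$ samples.*
2. *If $A\le e^{\sqrt S}$ and $k\ge2\log S/\log\log S$, then storing a rule that is $\varepsilon$-accurate on $\mathfrak M_k$ requires $S^2A/(\log S)^C$ bits in the worst case.*

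For fixed preferences over two objectives, a table of $O(H/\varepsilon)$ policies suffices. Part 2 shows that revisions can require storage comparable to the whole transition table.

**Algorithm.** For small $k$, the learner draws $k+1$ independent batches, each uniform over state–action pairs. It processes a query in order of increasing height. At a node of height $h$, it rounds the reward and the expected continuation value to a finite cover, and plans using batch $h$. For large $k$, it plans directly in the product of one empirical model and the chain.

**Proof structure.** Sections 4 and 5 analyze the two procedures. Section 6 builds the verifier and converts it into a sample lower bound. Section 7 selects the parameters and proves Theorems 3.1 and 3.3.

## 4. The upper bound for few revisions

**Theorem 4.1.** *If $\varepsilon\le H/\log S$ and $k\le\log S$, then*
$$
N_k^*\le\frac{SAH^3}{\varepsilon^2}\,L^CB_+^k\log(em).
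$$

Fix an integer $J\ge1$, to be chosen later, and set
$$
\eta_j=2^{-j},\qquad\eta=\eta_J,\qquad\omega=\frac{\eta^2}{HJ^2}.
$$
A subset of a unit cube has *entropy at most $D$* if, for each $1\le j\le J$, it has an $\eta_j$-cover of size at most $\exp(D4^j)$ with centers in the cube. It is *$D$-regular* if it also has at most $\exp(D4^J)$ elements. We always take $D\ge1$.

A set of entropy at most $D$ has a $4D$-regular $\eta$-cover. Indeed, take an $\eta$-cover and discard unused centers. For $j<J$, any $\eta_{j+1}$-cover of the set is an $\eta_j$-cover of the remaining centers.

### 4.1 A comparison between two kernels

**Lemma 4.2.** *Let $K^0,K^1$ be stochastic matrices on a finite set, let $0\le\gamma'\le\gamma$, and put $R=(I-\gamma'K^1)^{-1}$. Suppose vectors $f_0,\dots,f_J$, with $f_J=0$ and $d_j=f_{j-1}-f_j$, satisfy*
$$
|f_j|\le H\eta_j,\qquad f_j-\gamma'K^0f_j\le(1-\gamma')H\eta_j\qquad(0\le j\le J),\tag{5}
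$$
$$
|(K^1-K^0)d_j|\le\eta_j^{-1}\big(\sqrt\omega\,\sigma_{K^1}(d_j)+H\omega\big)\qquad(1\le j\le J).\tag{6}
$$
*Then $\|R(K^1-K^0)f_0\|\le CH\eta$.*

*Proof.* Let $E=\max_j\|R\,|(K^1-K^0)f_j|\,\|$. Fix $j$ and put $\phi=f_j+H\eta_j$, so that $0\le\phi\le2H\eta_j$. By (5),
$$
\phi-K^1\phi\le\phi-\gamma'K^1\phi\le b,\qquad b=2(1-\gamma')H\eta_j+|(K^1-K^0)f_j|.
$$
Hence $\phi^2-(K^1\phi)^2\le4H\eta_jb$, and
$$
\sigma_{K^1}(f_j)^2\le-(I-\gamma'K^1)\phi^2+4(1-\gamma')H^2\eta_j^2+4H\eta_jb.
$$
The matrix $R$ is nonnegative, with row sums $(1-\gamma')^{-1}\le H$. Applying it gives
$$
R\,\sigma_{K^1}(f_j)^2\le12H^2\eta_j^2+4H\eta_jE.
$$
Cauchy–Schwarz and the triangle inequality for standard deviations now yield
$$
\|R\,\sigma_{K^1}(d_j)\|\le C\big(H^{3/2}\eta_j+H\sqrt{\eta_jE}\big).
$$
Each $f_j$ equals $\sum_{l>j}d_l$. Summing (6) therefore gives
$$
E\le C\Big(JH^{3/2}\sqrt\omega+\sqrt{H^2\omega E/\eta}+H^2\omega/\eta\Big)\le C\big(H\eta+\sqrt{H\eta E}\big).
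$$
Thus $E\le CH\eta$. ∎

### 4.2 Planning between two revisions

A *task* is a pair $\tau=(r,y)\in[0,1]^{SA}\times[0,1]^S$. Here $r$ is the current reward and $Hy$ is the value after the next revision. For a revision probability $\lambda\in[0,1]$ and a kernel $K$, define $v=v^K_{\tau,\lambda}$ and $g=g^K_{\tau,\lambda}$ by
$$
v=\max_a\,[r+\gamma Kg],\qquad g=(1-\lambda)v+\lambda Hy.
$$
For a deterministic stationary policy $\pi$, define $v^{K,\pi}_{\tau,\lambda}$ by using $\pi$ in place of the maximum. These vectors lie in $[0,H]^S$ and are nondecreasing in $y$.

Write $\gamma'=\gamma(1-\lambda)$, so that $(1-\gamma')H=1+\gamma\lambda H=1-\lambda+\lambda H$. Contraction gives
$$
\|v^K_{\tau,\lambda}-v^K_{\tau',\lambda'}\|\le H\|\tau-\tau'\|+H^2|\lambda-\lambda'|,\tag{7}
$$
and the same bound holds for each fixed policy.

**Lemma 4.3.** *Fix $\lambda$, $\delta\in(0,1)$, and a $D$-regular set of tasks $\mathcal T$. Form $\widehat P$ from*
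$$
n\ge C\omega^{-1}\Big(D+\log\frac{SA}{\omega\delta}\Big)
$$
*samples per row. With probability at least $1-\delta$, for every $\tau\in\mathcal T$ and every deterministic stationary policy $\widehat\pi$ that is optimal for $(\tau,\lambda)$ in $\widehat P$,*
$$
v^P_{\tau,\lambda}-CH\eta\ \le\ v^{\widehat P}_{\tau,\lambda}\ \le\ v^{P,\widehat\pi}_{\tau,\lambda}+CH\eta.
$$

*Proof.* Let $(K,K')$ be either $(P,\widehat P)$ or $(\widehat P,P)$, and write $g_\tau=g^K_{\tau,\lambda}$. This vector solves
$$
g_\tau=\max_a\,[\widetilde r_\tau+\gamma'Kg_\tau],\qquad\widetilde r_\tau=(1-\lambda)r+\lambda Hy,\tag{8}
$$
where $\|\widetilde r_\tau-\widetilde r_{\tau'}\|\le(1-\gamma')H\|\tau-\tau'\|$.

For each $\tau\in\mathcal T$, choose approximants $\tau_0=0,\tau_1,\dots,\tau_J=\tau$ from the covers, with $\|\tau-\tau_j\|\le\eta_j$. At level $j$ there are at most $\exp(2D4^j)$ pairs $(\tau_{j-1},\tau_j)$, each at distance at most $3\eta_j$. Put $f_j=g_\tau-g_{\tau_j}$, so that $f_0=g_\tau$ and $d_j=g_{\tau_j}-g_{\tau_{j-1}}$.

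Let $\pi$ be optimal for $\tau$ in $K$. Substituting $\pi$ for the maximum in (8) gives equality for $\tau$ and an inequality for $\tau_j$. Subtracting proves (5) with $K^0=K_\pi$.

To prove (6), fix a state $s$. Let $g_\tau^{s,z}$ solve (8) with its equation at $s$ replaced by $g(s)=z$. This vector is independent of the samples at $s$, equals $g_\tau$ when $z=g_\tau(s)$, and satisfies
$$
\|g_\tau^{s,z}-g_{\tau'}^{s,z'}\|\le\max\{|z-z'|,\ H\|\tau-\tau'\|\}.
$$
Take $z,z'$ from a grid of spacing $H\omega/16$ in $[0,H]$, subject to $|z-z'|\le4H\eta_j$. The proxies $g_{\tau_j}^{s,z}-g_{\tau_{j-1}}^{s,z'}$ have norm at most $4H\eta_j$, and one of them lies within $H\omega/8$ of $d_j$.

Apply (2) to these proxies at every row $(s,a)$, with $x_j=C4^j(D+\log(SA/(\omega\delta)))$. The total failure probability over rows, proxies, levels, and both choices of $K$ is at most $\delta$. The sample condition ensures $x_j/n\le\omega/(64\eta_j^2)$. Each proxy therefore satisfies (6) with half its right-hand side. Passing to $d_j$ adds at most $3H\omega/8$, which proves (6) with $K^1=K'_\pi$.

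Finally, subtracting the evaluation equations gives
$$
v^{K',\pi}_{\tau,\lambda}-v^K_{\tau,\lambda}=\gamma(I-\gamma'K'_\pi)^{-1}(K'_\pi-K_\pi)g_\tau.
$$
Lemma 4.2 bounds its norm by $CH\eta$. The two choices of $(K,K')$ give the two inequalities. ∎

### 4.3 Averaging over successors

**Lemma 4.4.** *If $\mathcal F\subset[0,1]^S$ is $D$-regular, then $\operatorname{conv}\mathcal F$ has entropy at most $CBD$, where $B=\log S\cdot\min\{J,\log S\}^2$.*

*Proof.* Fix $1\le i\le J$. If $2^i\ge S$, a coordinate grid is an $\eta_i$-cover of logarithmic size at most $S\log(2^i+1)\le4^i$. Assume now that $2^i<S$, and put $I=\min\{i+1,J\}$.

For $f\in\mathcal F$, choose approximants $f^{(0)}=0,f^{(1)},\dots,f^{(J)}=f$ from the covers. The increment $f^{(j)}-f^{(j-1)}$ has norm at most $3\eta_j$ and takes at most $\exp(2D4^j)$ values.

Write a point of the convex hull as $\mathbb Ef$ for a random $f\in\mathcal F$. It lies within $\eta_i/2$ of $\mathbb Ef^{(I)}$. For each $j\le I$, estimate the mean of the $j$th increment using $n_j=N4^{I-j}$ fresh draws, where $N=\lceil72I\log(4S)\rceil$. Add these estimates. At each coordinate, the squared ranges of the independent summands total at most
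$$
\sum_{j\le I}36\eta_j^2/n_j=36I4^{-I}/N.
$$
By Hoeffding's inequality, the error exceeds $\eta_i/2$ at some coordinate with probability at most $2Se^{-N/(72I)}\le1/2$.

The possible estimates, clipped to $[0,1]^S$, thus form an $\eta_i$-cover. Its logarithmic size is at most $\sum_{j\le I}2D4^jn_j\le CDi^24^i\log S$, and $i\le\min\{J,\log_2S\}$. ∎

### 4.4 Completion of the proof

*Proof of Theorem 4.1.* The hull $\mathcal R$ has entropy at most $D_{\mathcal R}=C\log(4SA)\log(em)$. As in [1], Hoeffding's inequality shows that averages of $\lceil4^j\log(4SA)/2\rceil$ of the rewards form an $\eta_j$-cover. Let $\mathcal L\subset[0,1]$ be a grid of spacing $\eta/H$.

**Building the covers.** Draw independent empirical kernels $\widehat P_0,\dots,\widehat P_k$, and set $\mathcal V_{-1}=\{0\}$. For $h=0,\dots,k$, choose a regular $\eta$-cover $\mathcal T_h$ of $\mathcal R\times\operatorname{conv}\mathcal V_{h-1}$ using only the earlier batches. Then set
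$$
\mathcal V_h=\mathcal V_{h-1}\cup\{v^{\widehat P_h}_{\tau,\lambda}/H:\ \tau\in\mathcal T_h,\ \lambda\in\mathcal L\}.
$$
By (7), the new vectors form $|\mathcal L|$ images of $\mathcal T_h$ under $1$-Lipschitz maps. Lemma 4.4 shows that $\mathcal T_h$ and $\mathcal V_h$ can be taken $D_h$-regular, where $D_{-1}=1$ and
$$
D_h=C(D_{\mathcal R}+\log|\mathcal L|+BD_{h-1}).
$$
Consequently $D_h\le(CB)^{h+1}(D_{\mathcal R}+\log|\mathcal L|)$ for every realization of the data.

Condition on the earlier batches and apply Lemma 4.3 to each $\mathcal T_h$ and each $\lambda\in\mathcal L$, with $\delta=1/(4(k+1)|\mathcal L|)$. All its conclusions hold with probability at least $3/4$. This event does not refer to any query.

**Answering a query.** Process the nodes by increasing height. For a node $u$ of height $h$, let $\lambda_u=1-Q(u,u)$. If $h>0$, let $\mu_u$ be the law of the next node given a revision, and put
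$$
\widehat y_u=H^{-1}\sum_{u'}\mu_u(u')\widehat v_{u'}\in\operatorname{conv}\mathcal V_{h-1}.
$$
If $h=0$, put $\widehat y_u=0$. Round $(r_{w(u)},\widehat y_u)$ to $\mathcal T_h$ and $\lambda_u$ to $\mathcal L$. Let $\widehat v_u$ and $\widehat\pi_u$ be the optimal value and an optimal policy of the rounded problem in $\widehat P_h$. The output policy is $\widehat\pi(s,u)=\widehat\pi_u(s)$.

We claim that every node of height $h$ satisfies
$$
V^*_{\mathsf M}(\cdot,u)-e_h\le\widehat v_u\le V^{\widehat\pi}_{\mathsf M}(\cdot,u)+e_h,\qquad e_h=C(h+1)H\eta.
$$
The true values at $u$ solve the equations of Section 4.2, with $Hy$ equal to the $\mu_u$-average of the corresponding true successor values. By induction, monotonicity, and (7), replacing this average by $H\widehat y_u$ costs at most $e_{h-1}$ in the required direction. Rounding costs at most $2H\eta$, and Lemma 4.3 costs $CH\eta$. This proves the claim.

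Choose the least $J$ with $2e_k\le\varepsilon$. The hypotheses give $J\le C\log(H/\varepsilon)$, so $CB\le B_+$. The total number of samples is at most
$$
C(k+1)SA\,\omega^{-1}(D_k+L)\le\frac{SAH^3}{\varepsilon^2}L^CB_+^k\log(em).\qquad∎
$$

## 5. An upper bound independent of the number of revisions

**Theorem 5.1.** *For $\varepsilon\le H$, we have $N_\infty^*\le CS^2AH^3L^3/\varepsilon^2$.*

*Proof.* Choose the least $J\ge1$ with $CH\eta\le\varepsilon$. Draw $n=\lceil C\omega^{-1}(S\log(1/\omega)+\log(SA))\rceil$ samples per row. Apply (2) on a grid of spacing $H\omega/16$ in $[0,H]^S$, and approximate other vectors by grid points. With probability at least $3/4$,
$$
|(\widehat P-P)f|\le\sqrt\omega\,\min\{\sigma_P(f),\sigma_{\widehat P}(f)\}+H\omega\qquad\text{for all }f\in[0,H]^S.\tag{9}
$$

Fix any chain. For $f:\mathcal S\times\mathcal U\to[0,H]$, put $\bar f_u=\sum_{u'}Q(u,u')f(\cdot,u')$. At the row $(s,u,a)$, the expectations of $f$ under $\widehat P\otimes Q$ and $P\otimes Q$ differ by $(\widehat P-P)\bar f_u(s,a)$. Averaging over $u'$ can only decrease variance. Hence (9) also holds for the product kernels, whatever the size of $\mathcal U$.

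Let $f_0$ be the optimal value in one product model. Let $K^0$ and $K^1$ be the transition matrices of an optimal policy for that model, in that model and in the other one. Lemma 4.2 applies with $\gamma'=\gamma$ and $f_1=\dots=f_J=0$. The policy's value in the other model is $f_0+\gamma R(K^1-K^0)f_0$, which is within $CH\eta$ of $f_0$. Using both directions shows that an empirical optimal policy is $\varepsilon$-optimal. ∎

## 6. Lower bounds

Put $\Lambda=\lceil\log_2S\rceil$ and $\zeta=1/100$, and fix a prime $q\in[100\Lambda^2,200\Lambda^2]$. Assume $\gamma\ge1/2$. The construction has the following parameters:

- a number of rounds $1\le\kappa\le\Lambda$;
- integers $2\le b_1,\dots,b_\kappa\le\Lambda$;
- an integer $\ell\ge1$ with $2q^{\ell-1}\le m$;
- a revision probability $\lambda\in(0,1]$.

Define
$$
\mathcal I=[\ell]\times\prod_{j=1}^\kappa\{0,\dots,b_j-1\},\qquad d=|\mathcal I|,\qquad Z=\kappa(\kappa+1)q^2\le C\Lambda^6,
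$$
$$
p=1-\gamma(1-\lambda),\qquad T_*=\frac{\zeta}{\kappa p},\qquad\beta=\frac{T_*}{16Z^2H},\qquad\Gamma=\beta H\Big(\frac{\gamma\lambda}{p}\Big)^{\kappa}.
$$
Since $p\ge1/H$, we have $\beta\le1/(16Z^2)$.

We build one deterministic environment, the *verifier*, with entry states $y_i$ for $i=(i_0,\dots,i_\kappa)\in\mathcal I$. For each $U\subseteq\mathcal I$, we build a disclosure tree under which the entries in $U$ are worth about $\Gamma$ more than the others. The case $\ell=1$ uses two objectives and contains the main idea.

### 6.1 The trees and the verifier

**Encoding a subset.** Given $U$ and $i_0\in[\ell]$, let $F_{i_0}\in\mathbb F_q[X_1,\dots,X_\kappa]$ be the interpolating polynomial of degree less than $b_j$ in each $X_j$ such that
$$
F_{i_0}(i_1,\dots,i_\kappa)=\mathbf 1\{i\in U\}.
$$

**Sending messages with a martingale.** Every integer $z$ has a unique representation
$$
z\equiv jq^2+\rho q+\psi\pmod{(\kappa+1)q^2},\qquad0\le j\le\kappa,\quad0\le\rho,\psi<q.
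$$
Call $j$ its *stage*, $\rho$ its *challenge*, and $\psi$ its *answer*.

The tree $\mathsf M_U$ generates integer *levels* $z_0=0,z_1,\dots,z_\kappa$. A node records the levels generated so far. Each nonleaf node is revised with probability $\lambda$ per step.

At the $j$th revision, draw a fresh uniform $\rho_j\in\mathbb F_q$. Put $\psi_j=0$ for $j<\kappa$, and $\psi_\kappa=F_1(\rho_1,\dots,\rho_\kappa)$. Among the integers representing $(j,\rho_j,\psi_j)$, take the nearest one above $z_{j-1}$ and the nearest one below it. Choose $z_j$ between them with probabilities that give mean $z_{j-1}$. The levels form a martingale in $[-Z,Z]$.

Index the objectives by pairs $(\xi,\sigma)$, where $\sigma\in\{-1,1\}$ and $\xi\in\mathbb F_q^\ell$ has $\xi_1=0$. Any remaining objectives are zero. At a leaf, define $\xi^*$ by
$$
\xi^*_{i_0}=F_{i_0}(\rho_1,\dots,\rho_\kappa)-\psi_\kappa,
$$
and put weight $(1+\sigma z_\kappa/Z)/2$ on $(\xi^*,\sigma)$. Label every other node by the conditional mean of the leaf label. This is a disclosure tree of height $\kappa$. At a node with current level $z$, the weighted mean of $\sigma$ is $z/Z$.

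**The dynamics.** The verifier does not depend on $U$. A trajectory from $y_i$ passes through *checkpoints* of stages $0,1,\dots,\kappa$ in this order. A checkpoint of stage $j$ stores $j$, the indices $i_0,i_{j+2},\dots,i_\kappa$, and a *report* $\widehat z\in[-Z,Z]$ of stage $j$. If $j<\kappa$, it also stores a univariate polynomial $g_{j+1}$ over $\mathbb F_q$ of degree less than $b_{j+1}$. If $j=\kappa$, it stores an element $\widehat\xi\in\mathbb F_q$ and is absorbing. A failure symbol may replace the polynomial or the element, and it persists at later checkpoints.

The agent advances by making submissions.

1. At $y_i$, it submits $g_1$. The verifier checks that $g_1(i_1)=1$ and sets the report to $0$.
2. At stage $j-1$, for $1\le j<\kappa$, it submits a report of stage $j$ and a polynomial $g_{j+1}$. If the report has challenge $\widehat\rho$, the verifier checks that $g_{j+1}(i_{j+1})=g_j(\widehat\rho)$.
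3. At stage $\kappa-1$, it submits a report of stage $\kappa$, with challenge $\widehat\rho$ and answer $\widehat\psi$. The verifier stores $\widehat\xi=g_\kappa(\widehat\rho)-\widehat\psi$.

A failed check stores the failure symbol. Reports are still recorded after a failure.

At a nonfinal checkpoint, action $0$ waits and action $1$ opens a submission. At an entry state, the submission opens immediately. It is spelled out with actions $0$ and $1$ through a binary tree of transit states, using a fixed surjection from bit strings of minimal length onto valid submissions. Other actions duplicate action $0$. Each submission takes at most $\Lambda^2$ steps, including its opening step.

Set $b_{\kappa+1}=1$ and $D_j=\ell\prod_{l\ge j}b_l$. Counting stored data and partial submissions gives at most $CZ^2\sum_{j=1}^\kappa D_jq^{b_j+b_{j+1}}$ states. The verifier therefore has at most $S/2$ states whenever
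$$
D_j\,q^{b_j+b_{j+1}}\le S/\Lambda^{14}\qquad(1\le j\le\kappa).\tag{10}
$$

**The rewards.** Rewards vanish outside checkpoints. At a checkpoint, write $\widehat x=\widehat z/Z$ and set
$$
r_{\xi,\sigma}=\underbrace{\frac12+\frac{2\sigma\widehat x-\widehat x^2}{8}}_{\text{score}}+\underbrace{\beta\,\mathbf 1\{\text{the stage is }\kappa\text{ and }\widehat\xi=\xi_{i_0}\}}_{\text{bonus}}.
$$
These rewards lie in $[0,1]$ and do not depend on $U$.

The dynamics never observe the chain. The agent is free to invent challenges, or to delay a polynomial until it has seen the next challenge. The score is what makes these deviations unprofitable.

### 6.2 The optimal values encode the subset

**Proposition 6.1.** *For every $U\subseteq\mathcal I$, there is a number $V^\circ$ such that, for all $i\in\mathcal I$,*
$$
\big|V^*_{\mathsf M_U}(y_i,\mathrm{root})-V^\circ-\Gamma\,\mathbf 1\{i\in U\}\big|\le2\zeta\Gamma+(\kappa+1)\Lambda^2.
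$$

*Proof.* Let $T_j$ be the first time the chain is at depth $j$. The durations $T_j-T_{j-1}$ are independent geometric variables with parameter $\lambda$, independent of the levels. In particular, $\beta H\,\mathbb E\gamma^{T_\kappa}=\Gamma$.

**Separating the score from the bonus.** Let $x_t$ be the current level divided by $Z$. The scalarized score at a checkpoint is
$$
\frac12+\frac{x_t^2}{8}-\frac{(x_t-\widehat x)^2}{8}.
$$
Call the agent *synchronized* when it is at a checkpoint whose report equals the current level. Define its *shortfall* as $1/2+x_t^2/8$ minus its score. The shortfall is zero when the agent is synchronized and lies in $[1/(8Z^2),5/8]$ otherwise.

Put $V^\circ=\mathbb E\sum_t\gamma^t(1/2+x_t^2/8)$. By (1), we may evaluate the bonus using the leaf's vector $\xi^*$. Every policy then has value $V^\circ+\mathbb EX$, where
$$
X=\sum_t\gamma^t(\text{bonus}_t-\text{shortfall}_t).
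$$
The term in parentheses is at most $-1/(16Z^2)$ at an unsynchronized time. At a synchronized time it is zero before $T_\kappa$ and at most $\beta$ afterward. Thus
$$
X\le\beta H\gamma^{T_\kappa},\qquad\mathbb EX\le\Gamma.\tag{11}
$$

**The honest policy.** Define
$$
g_j^*(X)=F_{i_0}(\rho_1,\dots,\rho_{j-1},X,i_{j+1},\dots,i_\kappa).
$$
The honest policy first submits $g_1^*$. Whenever its checkpoint has stage $j-1$ and the chain has depth at least $j$, it submits $z_j$, together with $g^*_{j+1}$ if $j<\kappa$. It is unsynchronized only during submissions, hence for at most $(\kappa+1)\Lambda^2$ steps. Each such step loses at most $5/8+\beta\le1$.

We have $g_1^*(i_1)=\mathbf 1\{i\in U\}$, $g^*_{j+1}(i_{j+1})=g_j^*(\rho_j)$, and $g^*_\kappa(\rho_\kappa)-\psi_\kappa=\xi^*_{i_0}$. So if $i\in U$, all checks pass and the bonus is paid. For every $i$, the honest policy therefore achieves
$$
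\mathbb EX\ge\Gamma\,\mathbf 1\{i\in U\}-(\kappa+1)\Lambda^2.
$$

**Arbitrary policies.** It remains to show that $\mathbb EX\le2\zeta\Gamma$ when $i\notin U$. Consider two events.

- $\mathcal E_1$: some duration $T_j-T_{j-1}$ is less than $T_*$.
- $\mathcal E_2$: for some $j$, a checkpoint of stage $j-1$ is reached before time $T_j$ and stores a polynomial $g_j\ne g_j^*$ with $g_j(\rho_j)=g_j^*(\rho_j)$.

We claim that $X\le0$ outside these events. Suppose first that the agent is never synchronized during some interval $[T_{j-1},T_j)$. That interval has at least $T_*$ steps and precedes $T_\kappa$, so
$$
X\le\gamma^{T_\kappa}\Big(\beta H-\frac{T_*}{16Z^2}\Big)=0.
$$

Hence $X>0$ requires synchronization at some time in every stage, as well as payment of the bonus. A trajectory visits only one checkpoint of each stage. It follows that every report is true, every $g_j$ is stored before $T_j$, and every check passes. Since $g_1(i_1)=1\ne g_1^*(i_1)$, we have $g_1\ne g_1^*$. If $g_j\ne g_j^*$, then outside $\mathcal E_2$ their values at $\rho_j$ differ. For $j<\kappa$, the next check then forces $g_{j+1}\ne g^*_{j+1}$. For $j=\kappa$, we obtain $\widehat\xi\ne\xi^*_{i_0}$, so no bonus is paid. This contradiction proves the claim.

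Let $\widetilde{\mathbb P}$ have density $\gamma^{T_\kappa}/\mathbb E\gamma^{T_\kappa}$. Under this law the durations are independent and geometric with parameter $p$. The levels and the policy's random seed keep their laws and remain independent of the durations. Thus $\widetilde{\mathbb P}(\mathcal E_1)\le\kappa pT_*=\zeta$.

Next condition on the durations, the seed, and $z_1,\dots,z_{j-1}$. These determine $g_j^*$ and any $g_j$ stored before $T_j$, while $\rho_j$ remains uniform. Distinct polynomials of degree less than $\Lambda$ agree at fewer than $\Lambda$ points. Hence $\widetilde{\mathbb P}(\mathcal E_2)\le\kappa\Lambda/q\le\zeta$. By (11) and the claim,
$$
\mathbb EX\le\Gamma\,\widetilde{\mathbb P}(\mathcal E_1\cup\mathcal E_2)\le2\zeta\Gamma.\qquad∎
$$

### 6.3 From values to simulator queries

**Proposition 6.2.** *Assume (10), $A\ge2$, $d\ge C\log A$, $\lambda\le\Lambda/H$, and $\Gamma\ge C(\Lambda^3+\varepsilon)$. There is a family of at least $\exp(cSAd)$ kernels, with common rewards, such that no rule is $\varepsilon$-accurate on $\{\mathsf M_U:U\subseteq\mathcal I\}$ for two of them. A learner that succeeds with probability at least $3/4$ on every member needs*
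$$
N\ge c\,\frac{SAd\,\Gamma^2}{p\,\varepsilon^2}
$$
*samples.*

*Proof.* Write $\langle f\rangle$ for the average of a vector indexed by $\mathcal I$.

**The code.** Draw $n=\lfloor e^{\zeta^2d/8}\rfloor$ independent uniform words in $\{-1,1\}^{\mathcal I}$. We require every coordinatewise product of one, two, or three different words to have average in $[-\zeta,\zeta]$. By Hoeffding's inequality, this fails with probability at most $2n^3e^{-\zeta^2d/2}<1$. Fix such a code. Since $d\ge C\log A$, we can divide it into disjoint sets $\mathcal C_a$, $a\in\mathcal A$, each of size at least $e^{cd}$.

**The kernels.** Add $\lfloor S/2\rfloor$ decision states with zero rewards to the verifier, and pad with absorbing zero-reward states. Put $\alpha=128\varepsilon/\Gamma\le1/2$. For each decision state $x$ and action $a$, choose a word $\theta\in\mathcal C_a$. The action stays at $x$ with probability $1-p$, and moves to $y_i$ with probability
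$$
p\,\frac{1+\alpha(\theta_i-\langle\theta\rangle)}{d}.
$$
The choices for different rows are unrestricted, so there are at least $\exp(cSAd)$ kernels.

Fix $U$, and let $W(i)=\sum_uQ(\mathrm{root},u)V^*_{\mathsf M_U}(y_i,u)$. This differs from the value at the root by at most $\lambda H\le\Lambda$. Proposition 6.1 gives $\|W-V^\circ-\Gamma\mathbf 1_U\|\le3\zeta\Gamma$. The centered word $\theta-\langle\theta\rangle$ has average absolute value at most one. Therefore, up to a term common to all actions, the optimal action value at $(x,\mathrm{root})$ of an action with word $\theta$ is
$$
\gamma p\alpha\Gamma\big(\langle\theta\mathbf 1_U\rangle+e_\theta\big),\qquad|e_\theta|\le4\zeta.\tag{12}
$$

**Separating two kernels.** Suppose two kernels use different words $\theta,\theta'$ at $(x,a)$. Choose $U$ by $\mathbf 1_U=(1+\theta)(1-\theta')/4$. The code property gives
$$
\langle\theta\mathbf 1_U\rangle\ge\tfrac14-\zeta,\qquad\langle\theta'\mathbf 1_U\rangle\le-\tfrac14+\zeta,\qquad|\langle\vartheta\mathbf 1_U\rangle|\le\zeta
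$$
for every other word $\vartheta$. Other actions never use $\theta$ or $\theta'$. By (12), action $a$ beats every other action by at least $\gamma p\alpha\Gamma/8$ in the first kernel. In the second, every other action beats $a$ by that amount.

Fix any policy started at $(x,\mathrm{root})$. Its discounted action counts at this pair are the same in both kernels, because the histories before departure have the same law and the pair is never re-entered. These counts sum to
$$
\sum_{t\ge0}[\gamma(1-\lambda)(1-p)]^t=\frac1{1-(1-p)^2}\ge\frac1{2p}.
$$
The loss of a policy is the expected discounted sum of its optimal action-value gaps. Its losses in the two kernels therefore sum to at least $\gamma\alpha\Gamma/16\ge4\varepsilon$. No rule is accurate for both.

**Counting samples.** An accurate rule thus identifies the kernel. Compare with the reference kernel obtained by setting $\alpha=0$. Bounding relative entropy by $\chi^2$-divergence shows that each row contributes at most $p\alpha^2$. Inequality (3) gives $Np\alpha^2\ge cSAd$. ∎

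## 7. Assembling the minimax rate

*Proof of Theorem 3.1.* For $k\le\log S$, use the smaller of the bounds in Theorems 4.1 and 5.1. For larger $k$, we have $B_+^k\ge S$, and Theorem 5.1 suffices.

The lower bound for $k=0$ is (4). Let $k\ge1$, and set
$$
\ell=1+\lfloor\log_q(m/2)\rfloor,\qquad b=\Big\lfloor\frac{\log S}{(\log\log S)^3}\Big\rfloor,\qquad k_1=\lceil2b\log_2q\rceil.
$$
Then $\log(em)/(2\log q)\le\ell\le1+\sqrt S$. Also $k_1\le C\log S/(\log\log S)^2$ and $q^{2b}\le2^{k_1}=S^{o(1)}$.

If $\ell b^k\le S^{3/4}$, take $\kappa=k$ and $b_j=b$ for all $j$. Condition (10) holds, and $d=\ell b^k$.

Otherwise $b^k\ge S^{1/5}$, so $k\ge\log S/(5\log\log S)$. This implies $k_1\le k$ and $b^{k_1}\le C^k$. Start with $k_1$ rounds having $b_j=2$. Append as many rounds with $b_j=b$ as possible, subject to $\kappa\le k$ and $d\le S/\Lambda^{23}$. The initial rounds alone satisfy both restrictions.

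The indices discarded in the binary rounds free the memory needed for the later polynomials. Precisely, the left side of (10) is at most $dq^4$ for $j<k_1$, and at most $d\,2^{1-k_1}q^{2b}\le2d$ for $j\ge k_1$. So (10) holds. By maximality, either $d>S/(b\Lambda^{23})$ or $d\ge\ell b^{k-k_1}\ge\ell(b/C)^k$.

In both cases $\kappa\le\min\{k,\Lambda\}$ and
$$
d\ge\Lambda^{-C}\min\{S,B_-^k\log(em)\}.
$$
Now take $\lambda=\kappa/H$. Then $p=(1+\gamma\kappa)/H\le2\Lambda/H$, and
$$
(\gamma\lambda/p)^\kappa=\Big(1+\frac1{\gamma\kappa}\Big)^{-\kappa}\ge e^{-2}.
$$
Hence $\Gamma\ge cH/\Lambda^{14}$. The hypothesis on $H$ and $\varepsilon$ gives $\Gamma\ge C(\Lambda^3+\varepsilon)$. If $d\ge C\log A$, Proposition 6.2 yields
$$
N_k^*\ge c\,\frac{SAH^3}{\varepsilon^2}\cdot\frac d{\Lambda^{29}}.
$$
If $d<C\log A$, then $d\le CL$, and (4) gives $N_k^*\ge SAH^3d/(\varepsilon^2L^C)$. A fixed preference is a one-node disclosure tree, so both arguments use only disclosure trees. ∎

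*Proof of Theorem 3.3.* Use the preceding choice of rounds with $m=2$ and $k=\infty$. It gives
$$
d\ge S/\Lambda^{24},\qquad\kappa\le k_1+\frac{\log S}{\log b}\le\frac{2\log S}{\log\log S}.
$$

For part 1, take $\lambda=\nu/H$. Then $p\le2/H$ and $\gamma\lambda/p\ge\nu/4$. If the constant in $\chi$ is large enough,
$$
\Gamma\ge cH\Lambda^{-13}(\nu/4)^\kappa\ge H\chi^{-1/2}\ge C(\Lambda^3+\varepsilon).
$$
Proposition 6.2 gives the claim when $d\ge C\log A$, and (4) gives it otherwise.

For part 2, take $\lambda=\kappa/H$. The bound on $A$ ensures $d\ge C\log A$. The kernels of Proposition 6.2 require $\exp(cSAd)$ different rules, so some rule needs at least $cSAd\ge S^2A/(\log S)^C$ bits. ∎

## 8. Discussion

The statistical advantage of having few objectives depends on when the preference becomes known. If it is known at the start of deployment, the overhead is logarithmic. Each later disclosure multiplies the overhead by a polylogarithmic factor, and about $\log S/\log\log S$ disclosures remove the advantage. Like the lower bounds of [1, 11], ours concerns a guarantee that holds for all queries at once.

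We have not optimized the fixed logarithmic exponents. When $\varepsilon/H$ is polynomially small in $S$, our bounds place the cost of a revision between roughly $\log S$ and $\log^3S$. The learner for few revisions uses large covers and is not computationally efficient. Finally, revision times in our model are memoryless, and every tick of a deterministic clock would count as a revision. The sharp rate for deterministic weight schedules is not settled here.

## References

[1] Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.

[2] C. F. Hayes et al. A practical guide to multi-objective reinforcement learning and planning. *Autonomous Agents and Multi-Agent Systems*, 2022.

[3] S. Natarajan and P. Tadepalli. Dynamic preferences in multi-criteria reinforcement learning. *ICML*, 2005.

[4] A. Abels, D. Roijers, T. Lenaerts, A. Nowé, and D. Steckelmacher. Dynamic weights in multi-objective deep reinforcement learning. *ICML*, 2019.

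[5] M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

[6] A. Agarwal, S. Kakade, and L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.

[7] G. Li, Y. Wei, Y. Chi, Y. Gu, and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *NeurIPS*, 2020.

[8] D. Zhou, J. Chen, and Q. Gu. Provable multi-objective reinforcement learning with generative models. arXiv:2011.10134, 2020.

[9] J. Wu, V. Braverman, and L. F. Yang. Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning. *NeurIPS*, 2021.

[10] Z. Chen and Z. Zhang. Optimal multi-reward reinforcement learning. arXiv:2609.36486, 2026.

[11] C. Jin, A. Krishnamurthy, M. Simchowitz, and T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020.

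[12] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM*, 1992.

[13] A. Chakrabarti, G. Cormode, A. McGregor, J. Thaler, and S. Venkatasubramanian. Verifiable stream computation and Arthur–Merlin communication. *SIAM Journal on Computing*, 2019.

[14] C. H. Papadimitriou. Games against nature. *Journal of Computer and System Sciences*, 1985.

[15] A. Condon, J. Feigenbaum, C. Lund, and P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM Journal on Computing*, 1997.

[16] P. D. Azar and S. Micali. Rational proofs. *STOC*, 2012.

[17] G. W. Brier. Verification of forecasts expressed in terms of probability. *Monthly Weather Review*, 1950.

[18] B. Carl, I. Kyrezi, and A. Pajor. Metric entropy of convex hulls in Banach spaces. *Journal of the London Mathematical Society*, 1999.

[19] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

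[20] A. Shapiro and A. Nemirovski. On complexity of stochastic programming problems. In *Continuous Optimization*, Springer, 2005.

[21] A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.

[22] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
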